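# Minimax rates for latent differential networks without incoherence: a cube-root law for binary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

He et al. (2018) estimate the difference of two latent precision matrices at the entrywise rate $(\log p/n)^{1/2}$. They assume that the difference has bounded $\ell_1$ norm and $s$ nonzero entries, and that no latent correlation exceeds $1/(4s)$. We replace the last assumption by bounds on the largest eigenvalues of the correlation matrices and on the diagonals of their inverses, and we leave $s$ unrestricted. For continuous data, a polynomial-time estimator still attains $(\log p/n)^{1/2}$. For binary data and $p\ge n$, the minimax rate is
$$
\min\Big\{\sqrt{\frac{s\log p}{n}},\ \ \frac1\kappa\sqrt{\frac{\log p}{n}},\ \ \Big(\frac{\log p}{n}\Big)^{1/3}\Big\},
$$
where $\kappa\ge0$ is a lower bound on the eigenvalues. This rate is also attained in polynomial time, for mixed data as well. We obtain the corresponding optimal results for Frobenius loss and sign recovery. Part A states the results and Part B proves them.

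# Part A: Theoretical analysis

This part treats continuous, binary and mixed data in turn. The central results are Theorems 2.3 and 2.4. We begin with the model, the notation and the estimator.

We have two independent samples. Sample $g\in\{1,2\}$ arises from $n_g$ independent copies of $Z\sim N_p(0,\Sigma_g)$, where $\Sigma_g$ is a correlation matrix with inverse $\Omega_g$. A continuous coordinate is observed as an unknown strictly increasing function $X_j$ of $Z_j$. A binary coordinate is observed as $X_j=I(Z_j>\Lambda_j^g)$, with $\Lambda^g_j$ unknown. The target is $\Delta_0=\Omega_2-\Omega_1$, which satisfies $\Sigma_1\Delta_0\Sigma_2=\Sigma_1-\Sigma_2$.

Entrywise norms are written $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$, the Frobenius norm is $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The standard normal distribution function and density are $\Phi$ and $\phi$. The array of signs of $A$ is $\mathcal M(A)$, and $A_\tau$ is $A$ with all entries of modulus at most $\tau$ set to zero. Put
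$$
n=\min(n_1,n_2),\quad \ell=\log\max(p,n),\quad \lambda=\sqrt{\ell/n},\quad q(A)=\langle A,\Sigma_1A\Sigma_2\rangle=\|\Sigma_1^{1/2}A\Sigma_2^{1/2}\|_F^2 .
$$
Positive constants $c,C,c_i,C_i$ depend only on the constants $M,K,L,\Lambda$ of the conditions in force. Throughout we assume $\lambda\le c_0$ for a sufficiently small $c_0$.

The estimator $\widehat\Delta$ has two tuning parameters $R,V\ge1$. Take four disjoint batches of size $N=\lfloor n/4\rfloor$ from each sample.

*Step 1.* Batches 1 and 2 provide pilot estimates. These turn each observation in batches 3 and 4 into a symmetric matrix $S_g$ that is nearly unbiased for $\Sigma_g$. The formulas are (1.1) and (2.1) below.

*Step 2.* Let $S_g^{(1)},\dots,S_g^{(N)}$ come from batch 3, and put $\eta=c_1\lambda^2R$. For each $(j,k)$, start from the $p\times p$ matrix $\Theta_0=0$ and compute, for $i=1,\dots,N$,
$$
A_i=\frac{R\,\sinh\Theta_{i-1}}{\sum_{a,b}\cosh(\Theta_{i-1})_{ab}},\qquad
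\Theta_i=\Theta_{i-1}+\operatorname{clip}\big\{\eta\,(e_je_k^\top-S_1^{(i)}A_iS_2^{(i)})\big\}.
$$
Here $\sinh$ acts entrywise and clip truncates each entry to $[-1,1]$. Set $A^{jk}=N^{-1}\sum_iA_i$.

*Step 3.* Split batch 4 into $\lceil C_0\ell\rceil$ equal blocks, discarding any remainder. Let $\widehat b_{jk}$ be the median of the block means of $\langle A^{jk},S_1-S_2\rangle$. Let $\widehat\Gamma^{jk}$ be the entrywise median of the block means of $S_1A^{jk}S_2$. Define
$$
\widehat\Delta\in\arg\min\Big\{|D|_1:\ D=D^\top,\ \ \max_{j,k}\big|\langle\widehat\Gamma^{jk},D\rangle-\widehat b_{jk}\big|\le C_2\lambda\sqrt V\Big\}.
$$

If a step is undefined or infeasible, set $\widehat\Delta=0$. The constants are fixed in Part B. Step 3 is a linear program, so the procedure runs in polynomial time.

## 1 Theoretical properties for the Gaussian copula model

Suppose that all coordinates are continuous. We use three conditions. The first restricts the size of the change. The second says that each latent variable has conditional variance at least $1/K$ given the others, which allows $\lambda_{\min}(\Sigma_g)$ to be arbitrarily small. The third bounds the spectrum from above.

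**(C1)** $|\Delta_0|_1\le M$, and $\Delta_0$ has at most $s$ nonzero entries on or above the diagonal. Any $s\ge1$ is allowed, including $s=p(p+1)/2$.

**(C2)** $\max_{g,j}(\Omega_g)_{jj}\le K$.

**(C3)** $\max_g\lambda_{\max}(\Sigma_g)\le L$.

Within each sample, use batch 1 to compute the marginal empirical distribution functions $\widehat F_j$ and the matrix $\widetilde\Sigma_{jk}=\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau_{jk}$ is Kendall's tau. Put $\delta=C_0\lambda^2$. For a new observation $X$, truncate $\widehat F_j(X_j)$ to $[\delta,1-\delta]$ and apply $\Phi^{-1}$ to obtain $Y_j$. Set
$$
S_{jk}=Y_jY_k-\tfrac12\widetilde\Sigma_{jk}(Y_j^2+Y_k^2-2),\tag{1.1}
$$
and take $R=1/\lambda$ and $V=1$. The first theorem concerns sign recovery.

**Theorem 1.1.** Assume (C1)–(C3). If $\tau\ge C\lambda$ and every nonzero entry of $\Delta_0$ exceeds $2\tau$ in modulus, then $\mathcal M(\widehat\Delta_\tau)=\mathcal M(\Delta_0)$ with probability at least $1-p^{-1}$.

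The second gives the Frobenius rate.

**Theorem 1.2.** Under (C1)–(C3), $\|\widehat\Delta-\Delta_0\|_F\le C\min(\sqrt s\,\lambda,\sqrt\lambda)$ with probability at least $1-p^{-1}$.

Both follow from an entrywise bound in which $s$ does not appear.

**Theorem 1.3.** Under (C1)–(C3), $|\widehat\Delta-\Delta_0|_\infty\le C\lambda$ with probability at least $1-p^{-1}$.

He et al. (2018), following Zhao et al. (2014), obtain the rate $\sqrt{\log p/n}$ from (C1) with $s<p$ and an incoherence condition. That condition implies
$$
\mu:=\max_g\max_{j\ne k}|(\Sigma_g)_{jk}|\le 1/(4s).\tag{1.2}
$$
A single correlation above $1/4$ violates (1.2). Moreover, (1.2) and $\Sigma_1\Delta_0\Sigma_2=\Sigma_1-\Sigma_2$ give
$$
|\Delta_0|_\infty\le2\mu+\mu|\Delta_0|_1\le 1/(2s)+|\Delta_0|_\infty/2 .
$$
Hence $|\Delta_0|_\infty\le1/s$, and their rate improves on the zero estimator only when $n\gtrsim s^2\log p$. Theorem 1.3 permits correlations and changes of constant size, and it requires no relation between $n$ and $s$.

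## 2 Theoretical properties for the latent Gaussian copula model for binary data

Suppose that all coordinates are binary. We keep (C1)–(C3) and add two conditions. The first is the usual bound on the thresholds. The second records the smallest eigenvalue and is vacuous when $\kappa=0$.

**(B1)** $\max_{g,j}|\Lambda_j^g|\le\Lambda$.

**(B2)** $\min_g\lambda_{\min}(\Sigma_g)\ge\kappa$, where $\kappa\in[0,1]$ may depend on $n$ and $p$.

No constant below depends on $s$ or $\kappa$. With $1/0=\infty$, define
$$
\psi=\min\{\sqrt s\,\lambda,\ \lambda/\kappa,\ \lambda^{2/3}\}.
$$

Let $h(v,\pi,\pi')$ be the correlation of a standard bivariate normal vector whose threshold indicators have covariance $v$ and means $\pi,\pi'$. Within each sample, compute the empirical covariances $\widetilde v_{jk}$ and means $\widetilde\pi_j$ from batch 2. For a new observation put $Y_j=X_j-\widetilde\pi_j$, $S_{jj}=1$ and
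$$
S_{jk}=h+(\partial_1h)(Y_jY_k-\widetilde v_{jk})+(\partial_2h)Y_j+(\partial_3h)Y_k\qquad(j\ne k),\tag{2.1}
$$
where $h$ and its derivatives are evaluated at $(\widetilde v_{jk},\widetilde\pi_j,\widetilde\pi_k)$. Let $\widehat\Delta^{\rm B}$ be the estimator with
$$
R=\min\{C_3s,\ \max(\kappa/\lambda,\lambda^{-2/3})\},\qquad V=\min(\kappa^{-2},R).\tag{2.2}
$$

**Theorem 2.1.** Assume (C1)–(C3), (B1) and (B2). If $\tau\ge C\psi$ and every nonzero entry of $\Delta_0$ exceeds $2\tau$ in modulus, then $\mathcal M(\widehat\Delta^{\rm B}_\tau)=\mathcal M(\Delta_0)$ with probability at least $1-p^{-1}$.

**Theorem 2.2.** Under (C1)–(C3), (B1) and (B2), $\|\widehat\Delta^{\rm B}-\Delta_0\|_F\le C\min(\sqrt s\,\psi,\sqrt\psi)$ with probability at least $1-p^{-1}$.

**Theorem 2.3.** Under (C1)–(C3), (B1) and (B2), $|\widehat\Delta^{\rm B}-\Delta_0|_\infty\le C\psi$ with probability at least $1-p^{-1}$.

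The next theorem shows that all three results are optimal in $n,p,s$ and $\kappa$ simultaneously.

**Theorem 2.4.** Fix $M>0$, $K\ge3$ and $L\ge2$. Let $p\ge n$, $s\ge1$ and $0\le\kappa\le1/2$, and let all thresholds be zero. Consider the pairs $(\Sigma_1,\Sigma_2)$ that satisfy (C1)–(C3) and (B2), and for which every nonzero entry of $\Delta_0$ is at least $c\psi$ in modulus. For any estimator $\widehat D$, each of the events
$$
\mathcal M(\widehat D)\ne\mathcal M(\Delta_0),\qquad
\|\widehat D-\Delta_0\|_F\ge c\min(\sqrt s\,\psi,\sqrt\psi),\qquad
|\widehat D-\Delta_0|_\infty\ge c\psi
$$
has probability at least $1/3$ under some such pair. For continuous data the same holds with $\lambda$ in place of $\psi$.

He et al. (2018) conclude under (1.2) that binary data give the same rate as the latent data. Theorems 1.3, 2.3 and 2.4 determine how far this extends. As $\lambda\to0$, the two entrywise minimax rates have the same order if and only if $\min(s,1/\kappa)$ stays bounded. In particular, well-conditioned models give the parametric rate for every $s$. With $s$ and $\kappa$ unrestricted, the rate is $(\log p/n)^{1/2}$ for continuous data and $(\log p/n)^{1/3}$ for binary data.

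If (C3) is dropped as well, the exponent changes again.

**Theorem 2.5.** (a) Assume only (C1), (C2) and (B1), and replace (2.2) by $R=\min(C_3s,\lambda^{-1/2})$ and $V=R^2$. Then $|\widehat\Delta^{\rm B}-\Delta_0|_\infty\le C\min(s\lambda,\lambda^{1/2})$ with probability at least $1-p^{-1}$.

(b) For every $\epsilon>0$ there is $\kappa_\epsilon>0$ such that the following holds, with $c,c_0$ depending on $\epsilon$ and $M$. Let $p\ge n$ and let all thresholds be zero. For any estimator $\widehat D$ there is a pair with $|\Delta_0|_1\le M$ and $\min_g\lambda_{\min}(\Sigma_g)\ge\kappa_\epsilon$ under which $|\widehat D-\Delta_0|_\infty\ge c\lambda^{1/2+\epsilon}$ with probability at least $1/3$.

The pairs in (b) satisfy (C2) with $K=1/\kappa_\epsilon$. Thus, without (C3), $1/4$ is the largest exponent of $\log p/n$ that is valid for every fixed $K$.

## 3 Theoretical properties for the latent Gaussian copula model for mixed data

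Suppose that both types of coordinate occur, and impose (B1) on the binary ones. Replace each continuous coordinate by the indicator that it exceeds its median in batch 1, taken as the order statistic of rank $\lceil N/2\rceil$. Then proceed as in Section 2, and call the result $\widehat\Delta^{\rm M}$.

**Theorem 3.1.** Theorems 2.1–2.3 and 2.5(a) hold for $\widehat\Delta^{\rm M}$. If at least half of the coordinates are binary, the binary-data lower bounds of Theorems 2.4 and 2.5(b) hold as well.

**Remark 3.2.** Several papers weaken (1.2) for continuous data. Yuan et al. (2017) assume irrepresentability. Xu and Gu (2016) prove an oracle property for a nonconvex penalty when the nonzero entries are large enough. Cai and Zhang (2021) obtain the Frobenius rate $\sqrt{s\log p/n}$ for Gaussian data, assuming two-sided eigenvalue bounds and bounded $\|\Delta_0\|_F$. Zhao, Ma and Kolar (2024, Appendix M) give a minimax analysis for directly observed data. Entrywise debiasing, as in Hellstern et al. (2026), relies on consistent estimation of a column of the inverse Hessian. Step 2 needs no such estimate, and both precision matrices may be dense. To our knowledge, Theorem 1.3 and the minimax rate $\psi$ are new.

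**Remark 3.3.** Step 3 is a preconditioned form of the program of Zhao et al. (2014). Preconditioning to remove design conditions appears in Jia and Rohe (2012), and approximate inversion of a sample Gram matrix in Javanmard and Montanari (2014). Step 2 is a clipped version of the exponentiated gradient algorithm of Kivinen and Warmuth (1997); see Klivans and Meka (2017) for multiplicative weights in graphical models. Its analysis uses a potential argument of the kind described by Cesa-Bianchi and Lugosi (2006). Here that argument controls the population residual in sup norm.

Formula (1.1) uses the influence function of Klaassen and Wellner (1997) and truncated normal scores as in Liu et al. (2009). Zhao (2026) proves a related second-order approximation for normal scores. Inverting a pairwise moment, as $h$ does, follows Fan et al. (2017).

**Remark 3.4.** Condition (1.2) does not imply (C2) or (C3), so the hypotheses of He et al. (2018) and ours are not nested. We retain their $\ell_1$ bound on $\Delta_0$. Our tuning uses the constants in the conditions, and (2.2) also uses $s$ and $\kappa$. The rate $\lambda^{2/3}$ requires knowledge of neither, since one may take $s=p(p+1)/2$ and $\kappa=0$.

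# Part B: Proofs of main theorems

We prove the lemmas first. "With high probability" means outside an event of probability at most $Ce^{-2\ell}$. Since $\lambda\le c_0$ forces $n$ to be large, a bounded number of such events have total probability at most $p^{-1}$.

By Cauchy–Schwarz, (C2) gives, for all vectors $x$ and matrices $A$,
$$
|x|_\infty^2\le Kx^\top\Sigma_gx,\qquad |A|_\infty\le K\sqrt{q(A)},\qquad 1-(\Sigma_g)_{jk}^2\ge1/K\quad(j\ne k).\tag{B.1}
$$
Condition (C3) gives $\sum_k(\Sigma_g)_{jk}^2\le L$. The columns of $\Sigma_g^{1/2}$ are unit vectors, so $\Sigma_g^{1/2}\Delta_0\Sigma_g^{1/2}$ has spectral norm at most $|\Delta_0|_1\le M$. Consequently
$$
\Sigma_1\preceq(1+M)\Sigma_2,\qquad\Sigma_2\preceq(1+M)\Sigma_1.\tag{B.2}
$$

Bounds of the type in the first lemma are known. See Barber and Kolar (2018) and Zou and Vershynin (2026) for linear forms, and Cheng and Chen (2026) for a related variance bound for one-bit data. We prove the version that we need.

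**Lemma B.1.** Let $Z\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with $\lambda_{\max}(\Sigma)\le L$.

(i) For square-integrable $f_j$, we have $\operatorname{Var}\sum_jf_j(Z_j)\le L\sum_j\operatorname{Var}f_j(Z_j)$.

(ii) Suppose also that $1-\Sigma_{jk}^2\ge1/K$ for $j\neq k$ and that $|\Lambda_j|\le\Lambda$. Let $\xi_j=I(Z_j>\Lambda_j)-\Phi(-\Lambda_j)$. Then $\operatorname{Var}(\xi^\top B\xi)\le C\|B\|_F^2$ for every $B$ with zero diagonal.

*Proof.* (i) Expand $f_j=\sum_ia_{ij}H_i$ in orthonormal Hermite polynomials. The variance equals $\sum_{i\ge1}\sum_{j,k}a_{ij}a_{ik}\Sigma_{jk}^i$. By the Schur product theorem, every entrywise power of $\Sigma$ has spectral norm at most $L$.

(ii) We may take $B$ symmetric. Replace $\xi_j$ by $f_j(Z_j)$, where $f_j$ is smooth, nondecreasing and centered, has oscillation one, and has derivative supported in $[-\Lambda-1,\Lambda+1]$. By dominated convergence, it suffices to prove the bound uniformly over such functions.

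Let $F(z)=\sum_{j,k}B_{jk}f_j(z_j)f_k(z_k)$. Let $Z^t=tZ+\sqrt{1-t^2}Z'$, with $Z'$ an independent copy of $Z$. The Gaussian covariance identity (Houdré et al., 1998) is the equality in
$$
\operatorname{Var}F(Z)=\int_0^1\mathbb E[\nabla F(Z)^\top\Sigma\,\nabla F(Z^t)]\,dt\le L\sum_j\int_0^1\mathbb E[\partial_jF(Z)\,\partial_jF(Z^t)]\,dt .
$$
For the inequality, realize $Z$ and $Z^t$ as conditionally i.i.d. given a common Gaussian component. This shows that $\mathbb E[\nabla F(Z)\nabla F(Z^t)^\top]\succeq0$.

We have $\partial_jF(z)=2f_j'(z_j)G_j(z)$ with $G_j(z)=\sum_{k\ne j}B_{jk}f_k(z_k)$. Condition on $Z_j=z$, where $|z|\le\Lambda+1$. The other coordinates then have covariance at most $LI$ and variances at least $1/K$. By (i), the conditional variance of $G_j$ is at most $KL\sum_kB_{jk}^2$. Pinsker's inequality for $N(\Sigma_{jk}z,1-\Sigma_{jk}^2)$ and $N(0,1)$ gives $|\mathbb E[f_k(Z_k)\mid Z_j=z]|\le C|\Sigma_{jk}|$. Since $\sum_k\Sigma_{jk}^2\le L$, it follows that
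$$
\mathbb E[G_j(Z)^2\mid Z_j=z]\le C\sum_kB_{jk}^2 .
$$
The law of $Z$ given $(Z_j,Z_j^t)$ is its law given $Z_j$, and symmetrically for $Z^t$. Conditional Cauchy–Schwarz therefore gives
$$
\mathbb E[\partial_jF(Z)\partial_jF(Z^t)]\le C\,\mathbb E[f_j'(Z_j)f_j'(Z_j^t)]\sum_kB_{jk}^2 .
$$
The expectation on the right integrates over $t$ to $\operatorname{Var}f_j(Z_j)\le1/4$. Sum over $j$. $\square$

**Lemma B.2.** In Section 1, write $Y_j=Z_j+\omega_j(Z_j)$. With high probability over batch 1, for all $j$,
$$
\int\{(1+z^2)\,\omega_j(z)^2+\omega_j(z)^4\}\,\phi(z)\,dz\le C\lambda^2 .
$$

*Proof.* Let $G$ be the empirical distribution function of the $N$ uniform variables $\Phi(Z_j)$ in batch 1. Write $u=\Phi(z)$ and $\bar u=\min(u,1-u)$. Apply Bernstein's inequality on a grid of mesh $\delta/16$ and use monotonicity. For large $C_0$, this shows that with high probability, for all $j$, $|G(u)-u|\le\bar u/2$ whenever $\bar u\ge\delta$. We also use the Mills ratio estimates $\phi(z)\asymp\bar u\sqrt{\log(1/\bar u)}\asymp\bar u\sqrt{1+z^2}$.

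Put $z_\delta=\Phi^{-1}(1-\delta)$. On $\{\bar u<\delta\}$ we have $|\omega_j(z)|\le|z|-z_\delta+C/z_\delta$. Given $|Z_j|>z_\delta$, the excess $|Z_j|-z_\delta$ is stochastically dominated by an exponential variable of mean $1/z_\delta$. So this region contributes at most $C\delta$.

On $\{\bar u\ge\delta\}$, the mean value theorem gives
$$
|\omega_j(z)|\le \frac{C|G(u)-u|}{\bar u\sqrt{1+z^2}}\le C.
$$
This region contributes at most $CT^2$, where $T^2=\int_\delta^{1-\delta}(G(u)-u)^2\bar u^{-2}du$. Note that $\mathbb ET^2\le2\log(1/\delta)/N\le C\lambda^2$.

By duality, $T$ is the supremum of the centered empirical means of the functions
$$
f_w(x)=\int_\delta^{1-\delta}\frac{w(u)}{\bar u}\{I(x\le u)-I(u>1/2)\}\,du,\qquad\int w^2\le1 .
$$
Cauchy–Schwarz gives $|f_w|\le\delta^{-1/2}$. Hardy's inequality $\int_0^\infty(\int_x^\infty w(u)u^{-1}du)^2dx\le4\int w^2$, applied on each half of $(0,1)$, gives $\int_0^1f_w^2\le4$.

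For a separable class bounded by $b$ with variances at most $\sigma^2$, Talagrand's inequality (Bousquet, 2002) states that $T\le2\mathbb ET+C(\sigma\sqrt{x/N}+bx/N)$ with probability at least $1-e^{-x}$. Taking $x=3\ell$ gives $T\le C\lambda$ for all $j$ with high probability. $\square$

**Lemma B.3.** Assume (C1), (C2) and $1\le R\le1/\lambda$. Choose $V$ as follows:

- $V=1$ for (1.1), under (C3);
- $V=\min(\kappa^{-2},R)$ for (2.1), under (C3), (B1) and (B2);
- $V=R^2$ for (2.1), under (B1).

There is $C_1\ge1$ such that, with high probability over the pilot batches and conditionally on them,
$$
|\mathbb ES_g-\Sigma_g|_\infty\le C_1\lambda^2,\tag{B.3}
$$
and, for all $A$ with $|A|_1\le R$ and all $a,b$,
$$
\max\big\{\operatorname{Var}\langle A,S_g\rangle,\ \mathbb E(S_1AS_2)_{ab}^2\big\}\le C_1V\{1+q(A)\}.\tag{B.4}
$$

*Proof.* We drop the index $g$ where possible. Let $S^\circ$ be $S$ computed with population quantities in place of pilot estimates. In (1.1) this means using $Z_j$ for $Y_j$ and $\Sigma$ for $\widetilde\Sigma$. The entries of $S^\circ$ are bounded in $L^2$, and we show below that those of $S-S^\circ$ are $O(\lambda)$ in $L^2$. The two samples are independent, so by Minkowski's inequality, replacing $S$ by $S^\circ$ changes the random variables in (B.4) by at most $C\lambda|A|_1\le C$ in $L^2$. It therefore suffices to prove (B.4) for $S^\circ$.

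Let $W_{g,a}$ be the second-moment matrix of row $a$ of $S_g^\circ$. Independence gives
$$
\mathbb E(S_1^\circ AS_2^\circ)_{ab}^2=\operatorname{tr}(A^\top W_{1,a}AW_{2,b}).\tag{B.5}
$$

*Continuous data.* Hoeffding's inequality for U-statistics gives $|\widetilde\Sigma-\Sigma|_\infty\le C\lambda$ with high probability. Lemma B.2 and $\mathbb E[Z_k^2\mid Z_j]\le1+Z_j^2$ show that $Z_k\omega_j(Z_j)$ and $\omega_j(Z_j)\omega_k(Z_k)$ are $O(\lambda)$ in $L^2$. Hence so is $S_{jk}-S_{jk}^\circ$.

Put $t_j=\mathbb E[Z_j\omega_j(Z_j)]=O(\lambda)$. Since $\mathbb E[Z_k\mid Z_j]=\Sigma_{jk}Z_j$, we have $\mathbb EY_jY_k=\Sigma_{jk}(1+t_j+t_k)+O(\lambda^2)$, also when $j=k$. Thus
$$
\mathbb ES_{jk}-\Sigma_{jk}=(\Sigma_{jk}-\widetilde\Sigma_{jk})(t_j+t_k)+O(\lambda^2),
$$
which proves (B.3).

Next, $\langle A,S^\circ\rangle=Z^\top AZ-\sum_jd_j(Z_j^2-1)$, where $2d_j=(A\Sigma)_{jj}+(A^\top\Sigma)_{jj}$. By (B.2),
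$$
\operatorname{Var}(Z^\top AZ)\le2\|\Sigma^{1/2}A\Sigma^{1/2}\|_F^2\le Cq(A).
$$
Applying (B.1) to the columns of $A\Sigma$ gives $\sum_j(A\Sigma)_{jj}^2\le K\|\Sigma^{1/2}A\Sigma\|_F^2\le Cq(A)$, and the same bound holds for $A^\top\Sigma$. Lemma B.1(i) now gives $\operatorname{Var}\langle A,S^\circ\rangle\le Cq(A)$.

Finally, for any vector $x$,
$$
(S^\circ x)_a=Z_a\,x^\top Z-\tfrac12(\Sigma x)_a(Z_a^2-1)-\tfrac12\sum_jx_j\Sigma_{aj}(Z_j^2-1).
$$
The first two terms have second moment at most $Cx^\top\Sigma x$. By Lemma B.1(i) and (B.1), the third has second moment at most $L^2|x|_\infty^2\le Cx^\top\Sigma x$. So $W_{g,a}\preceq C\Sigma_g$, and (B.5) is at most $Cq(A)$.

*Binary data.* The derivative of the covariance of two threshold indicators with respect to the latent correlation is the bivariate normal density at the thresholds, which is positive. Hence $h$ is smooth on its open domain. By (B.1) and (B1), the true triples $(v_{jk},\pi_j,\pi_k)$ lie in a fixed compact subset of that domain, as do the segments joining them to $(0,\pi_j,\pi_k)$.

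By Hoeffding's inequality, all pilot triples are within $C\lambda$ of the true ones with high probability. Thus $|S-S^\circ|_\infty\le C\lambda$ and $|S|_\infty\le C$. Also $\mathbb EY_j=\pi_j-\widetilde\pi_j$ and $\mathbb EY_jY_k=v_{jk}+O(\lambda^2)$, so Taylor's theorem gives (B.3). Boundedness of the entries proves (B.4) with $V=R^2$.

Now assume (C3). With $\xi=X-\mathbb EX$ and $j\ne k$,
$$
S_{jk}^\circ=\Sigma_{jk}+\alpha_{jk}(\xi_j\xi_k-v_{jk})+\beta_{jk}\xi_j+\beta_{kj}\xi_k ,
$$
where $|\alpha_{jk}|\le C$. Because $h(0,\cdot,\cdot)\equiv0$, we have $|\beta_{jk}|\le C|v_{jk}|\le C|\Sigma_{jk}|$.

The quadratic part of $\langle A,S^\circ\rangle$ has variance at most $C\|A\|_F^2$ by Lemma B.1(ii). Its linear part has coefficients $\sum_{k\ne j}(A_{jk}+A_{kj})\beta_{jk}$, whose squares sum to at most $CL\|A\|_F^2$. Lemma B.1(i) then gives $\operatorname{Var}\langle A,S^\circ\rangle\le C\|A\|_F^2$.

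Further,
$$
|(S^\circ x)_a|\le\Big|\sum_{j\ne a}x_j\alpha_{aj}\xi_j\Big|+C\sum_j|x_j\Sigma_{aj}| .
$$
So $W_{g,a}\preceq CI$, and (B.5) is at most $C\|A\|_F^2$. To finish, note that $\|A\|_F^2\le q(A)/\kappa^2$ and $\|A\|_F^2\le|A|_1|A|_\infty\le RK\sqrt{q(A)}$. $\square$

The last inequality is the source of the cube root. The next lemma shows that Step 2 approximately inverts the population operator $A\mapsto\Sigma_1A\Sigma_2$.

**Lemma B.4.** Assume (C2), (B.3), (B.4) and $\lambda^2R^2V\le1$, and take $c_1=1/(64C_1)$. There is a constant $C_*\ge1$, independent of $R$ and $V$, such that with high probability, for all $j,k$,
$$
|A^{jk}|_1\le R,\qquad q(A^{jk})\le4C_*,\qquad|\Sigma_1A^{jk}\Sigma_2-e_je_k^\top|_\infty\le C_*/R .
$$

*Proof.* Fix $(j,k)$. Since $|\sinh|\le\cosh$, we have $|A_i|_1\le R$. Write
$$
q_i=q(A_i),\quad G_i=e_je_k^\top-\Sigma_1A_i\Sigma_2,\quad Q_i=\Theta_i-\Theta_{i-1},\quad w_i=\frac{\eta(1+q_i)}{16R}.
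$$
Let $\mathbb E_i$ denote expectation given the first $i-1$ steps.

By (B.4), each entry of the increment before clipping has conditional second moment at most $4\eta^2C_1V(1+q_i)\le w_i$. By (B.3), $|\mathbb E_i[S_1^{(i)}A_iS_2^{(i)}]-\Sigma_1A_i\Sigma_2|_\infty\le C\lambda^2R\le C/R$. Since $|\operatorname{clip}(x)-x|\le x^2$,
$$
\mathbb E_i(Q_i)_{ab}^2\le w_i,\qquad|\mathbb E_iQ_i-\eta G_i|_\infty\le w_i+C\eta/R.\tag{B.6}
$$

Let $\Psi_i=\sum_{a,b}\cosh(\Theta_i)_{ab}$. For $|x|\le1$ we have $e^x\le1+x+x^2$, and therefore $\cosh(t+x)\le(1+x^2)\cosh t+x\sinh t$. By (B.1),
$$
\langle A_i,G_i\rangle=(A_i)_{jk}-q_i\le K\sqrt{q_i}-q_i\le(K^2-q_i)/2 .
$$
Combining these facts with (B.6),
$$
\frac{\mathbb E_i\Psi_i}{\Psi_{i-1}}\le1+\frac{\langle A_i,\mathbb E_iQ_i\rangle}{R}+w_i\le\exp\Big\{\frac\eta R\Big(C-\frac38q_i\Big)\Big\}.
$$
Dividing $\Psi_i$ by the product of these predictable factors gives a nonnegative supermartingale with initial value $p^2$. Also $|\Theta_N|_\infty\le\log(2\Psi_N)$. By Markov's inequality, with probability at least $1-e^{-10\ell}$,
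$$
|\Theta_N|_\infty\le C\ell+\frac\eta R\sum_i\Big(C-\frac38q_i\Big).\tag{B.7}
$$

For each $(a,b)$ and each sign, the process $\exp\sum_{i\le t}\{\pm(\mathbb E_iQ_i-Q_i)_{ab}-w_i\}$ is also a supermartingale, again by $e^x\le1+x+x^2$. So, with probability at least $1-2p^2e^{-10\ell}$,
$$
\Big|\sum_i\mathbb E_iQ_i\Big|_\infty\le|\Theta_N|_\infty+\sum_iw_i+10\ell .
$$
Together with (B.6) and (B.7), this yields
$$
\eta\Big|\sum_iG_i\Big|_\infty+\frac{\eta}{4R}\sum_iq_i\le C\ell+\frac{CN\eta}{R}.
$$
Divide by $N\eta$, and use $\ell/(N\eta)\le C/R$ and the convexity of $q$. A union bound over $(j,k)$ completes the proof. $\square$

**Lemma B.5.** Assume (C1) and the hypotheses of Lemma B.4, and take $C_2$ large enough. With high probability, $H=\widehat\Delta-\Delta_0$ satisfies
$$
|H|_\infty\le C\lambda\sqrt V+C_*|H|_1/R,\qquad|H|_1\le\min(2M,\,4s|H|_\infty).\tag{B.8}
$$

*Proof.* Condition on the first three batches and on the event of Lemma B.4. Put $\Gamma^{jk}=\Sigma_1A^{jk}\Sigma_2$, so that $\langle A^{jk},\Sigma_1-\Sigma_2\rangle=\langle\Gamma^{jk},\Delta_0\rangle$.

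Every variable averaged in Step 3 has variance at most $CV$ and bias at most $C\lambda^2R\le C\lambda$. By Chebyshev's inequality, each block mean is within $C\lambda\sqrt V$ of its target with probability at least $3/4$. Apply Hoeffding's inequality to the number of such blocks. For large $C_0$, with high probability and for all $j,k$,
$$
|\widehat b_{jk}-\langle\Gamma^{jk},\Delta_0\rangle|+|\widehat\Gamma^{jk}-\Gamma^{jk}|_\infty\le C\lambda\sqrt V .
$$

Since $|\Delta_0|_1\le M$, the matrix $\Delta_0$ is feasible for large $C_2$. Hence $|\widehat\Delta|_1\le|\Delta_0|_1$. This gives $|H|_1\le2M$, and shows that at least half of $|H|_1$ lies on the support of $\Delta_0$. That support has at most $2s$ entries, which proves the second bound.

Both matrices are feasible, so $|\langle\Gamma^{jk},H\rangle|\le C\lambda\sqrt V$. By Lemma B.4, $|H_{jk}-\langle\Gamma^{jk},H\rangle|\le C_*|H|_1/R$. This proves the first bound. $\square$

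The remaining lemmas serve the lower bounds. They construct Gaussian vectors that carry substantial information about a standard normal variable $U$, while their sign vectors $X$ carry little. Write $\theta=\mathbb E\{(\mathbb E[U\mid X])^2\}$, and let $J$ be the all-ones matrix.

**Lemma B.6.** Let $U,G_1,\dots,G_m$ be independent standard normal variables, and put $Z_j=G_j-\bar G+U/m$, where $\bar G$ is the mean of the $G_j$. If $X$ is the sign vector of $Z$, then $\theta\le C/m$ and $\mathbb E[U^2\mid X]\le m$.

*Proof.* We have $U=\sum_jZ_j$, and $Z$ has precision matrix $P=I+(1-1/m)J$. Integrate $\partial_j\{z_j^2e^{-z^\top Pz/2}\}$ over an orthant. The result is zero, because $z_j^2$ vanishes on the face $z_j=0$. Summing over $j$ gives
$$
\mathbb E\Big[2U-\sum_jZ_j^3-(1-1/m)|Z|_2^2\,U\ \Big|\ X\Big]=0 .
$$
Therefore
$$
m\,\mathbb E[U\mid X]=\mathbb E\Big[\{m+2-(1-1/m)|Z|_2^2\}U-\sum_jZ_j^3\ \Big|\ X\Big].
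$$
Here $|Z|_2^2$ is $U^2/m$ plus an independent $\chi^2_{m-1}$ variable, so the first term is $O(\sqrt m)$ in $L^2$. The correlation matrix of $Z$ has spectral norm at most $4/3$, so the second term is $O(\sqrt m)$ in $L^2$ by Lemma B.1(i). Hence $\theta\le C/m$.

Finally, $U^2\le Z^\top PZ$. The latter is $\chi_m^2$ and is independent of $X$, since orthants are cones. $\square$

**Lemma B.7.** Fix $0<a\le1/5$, and put $\sigma^2=a/16$, $B=\lceil m^a\rceil$ and $\gamma=(mB)^{-1/2}$. From independent standard normal variables $U,\zeta,\varepsilon_0,G_b,\varepsilon_{bi}$, where $b\le B$ and $i\le m$, define
$$
F_b=G_b-\bar G+\gamma U,\qquad Z_{bi}=F_b+\gamma\zeta+\sigma\varepsilon_{bi},\qquad Z_0=\zeta+\varepsilon_0 .
$$
Let $X$ be the sign vector of $Z=(Z_0,(Z_{bi}))$. For large $m$, $\theta\le C\gamma^2B^4$, with $C$ depending on $a$.

*Proof.* Conditioning on $\widetilde X=(X,\zeta,\varepsilon_0)$ instead of $X$ can only increase $\theta$. Let $\mathcal E_b$ be the event that $Z_{bi}>0$ for all $i$, and put $t_b=(F_b+\gamma\zeta)/\sigma$.

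The precision matrix of $F$ is $I-J/B+J/(\gamma B)^2$. On $\mathcal E_b$, the likelihood of $X$ given $(F,\zeta,\varepsilon_0)$ depends on $F_b$ through the factor $\Phi(t_b)^m$. Integrating the derivative of the posterior density of $F$ with respect to $F_b$ gives, on $\mathcal E_b$,
$$
\mathbb E\Big[\frac U{\gamma B}+G_b-\bar G-\frac{m\,\phi(t_b)}{\sigma\,\Phi(t_b)}\ \Big|\ \widetilde X\Big]=0 .
$$
By Jensen's inequality,
$$
\mathbb E\big[I(\mathcal E_b)(\mathbb E[U\mid\widetilde X])^2\big]\le2\gamma^2B^2\Big\{1+\sigma^{-2}\sup_tm^2\phi(t)^2\Phi(t)^{m-2}\Big\}\le C\gamma^2B^2\log m .
$$
To see the last bound, note that the expression in the supremum is bounded for $t\le0$ and for $t\ge\sqrt{2\log m}$. In between, use $\phi(t)\le(1+t)(1-\Phi(t))$ and $\sup_{0\le y\le1}m^2y^2(1-y)^{m-2}\le C$.

It remains to show that some $\mathcal E_b$ occurs with overwhelming probability. We have $|\bar G|+\gamma|U|+\gamma|\zeta|\le1$ except with probability $Ce^{-cB}$. When this holds, $\mathcal E_b$ is implied by
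$$
G_b>1+2\sigma\sqrt{\log m}\quad\text{and}\quad\min_i\varepsilon_{bi}>-2\sqrt{\log m}.
$$
These events are independent over $b$. Since $1-\Phi(x)\ge ce^{-x^2}$, each has probability at least $cm^{-8\sigma^2}=cm^{-a/2}$. So the probability that no $\mathcal E_b$ occurs is at most $C\exp(-cm^{a/2})$. Using Cauchy–Schwarz on that event,
$$
\theta\le C\gamma^2B^3\log m+C\exp(-cm^{a/2})\le C\gamma^2B^4.\qquad\square
$$

### Proof of Theorems 1.3, 2.3 and 2.5(a)

In each case we check that $\lambda^2R^2V\le1$ and apply Lemmas B.3 and B.5.

For Theorem 1.3, $R=1/\lambda$ and $V=1$. Then (B.8) gives $|H|_\infty\le C\lambda+2C_*M\lambda$.

For Theorem 2.3, take $C_3=8C_*$ and put $R_0=\max(\kappa/\lambda,\lambda^{-2/3})$. Considering the cases $\kappa\ge\lambda^{1/3}$ and $\kappa<\lambda^{1/3}$ separately gives
$$
\min(\kappa^{-2},R_0)=\min(\kappa^{-2},\lambda^{-2/3})=(\lambda R_0)^{-2}.
$$
So (2.2) satisfies $\lambda^2R^2V\le1$ and $\lambda\sqrt V\le C\psi$. If $R=C_3s$, then $C_*|H|_1/R\le|H|_\infty/2$, and this term is absorbed on the left of (B.8). If $R=R_0$, then $C_*|H|_1/R\le2C_*M\lambda\sqrt V$. In both cases $|H|_\infty\le C\psi$.

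For Theorem 2.5(a), the same two cases, with $R_0=\lambda^{-1/2}$ and $V=R^2$, give $|H|_\infty\le C\lambda R$. $\square$

### Proof of Theorems 1.1 and 2.1

Work on the event $|H|_\infty\le\tau$. Each zero entry of $\Delta_0$ has an estimate of modulus at most $\tau$, which thresholding removes. Each entry of modulus above $2\tau$ has an estimate of the same sign and of modulus above $\tau$, which is retained. $\square$

### Proof of Theorems 1.2 and 2.2

By (B.8),
$$
\|H\|_F^2\le|H|_1|H|_\infty\le\min(4s|H|_\infty^2,\ 2M|H|_\infty).
$$
Insert the entrywise bounds, which hold on the same event. $\square$

### Proof of Theorem 2.4

By symmetry assume $n_2=n$. Since $p\ge n$, we have $n\lambda^2=\log p$. For a small constant $c_2\le1/2$, put
$$
m=\big\lfloor\min\{\sqrt s,\ (2\kappa)^{-1},\ \lambda^{-1/3}\}\big\rfloor,\qquad r=c_2m\lambda,\qquad T=\big\lfloor\min\{s/m^2,\ (m^3\lambda)^{-1}\}\big\rfloor .
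$$
Then $m,T\ge1$, $m\lambda\asymp\psi$ and $Tm^2\asymp\min(s,1/\psi)$.

*The building block.* Take two copies $(Z,U)$ and $(Z',U')$ of the model in Lemma B.6. Let $(U,U')$ be jointly normal with correlation $t\in\{-r,0,r\}$, and keep all other generating variables independent. Call $(Z,Z')$ a unit. Its coordinates have variance $\nu=1-1/m+1/m^2\in[3/4,1]$, and the quadratic form of its precision matrix is
$$
z^\top(I-J/m)z+z'^\top(I-J/m)z'+\frac{u^2+u'^2-2tuu'}{1-t^2},\qquad u=\sum_jz_j,\quad u'=\sum_jz'_j .
$$
So the correlation matrix of a unit has spectrum in $[1/(2m),2]$, and its inverse has diagonal at most $3$. Changing $t$ from $-r$ to $r$ changes exactly $2m^2$ entries of that inverse. All are off the diagonal, and each changes by $2\nu r/(1-r^2)\in[3r/2,3r]$ in modulus.

*Information in one unit.* Let $P_t$ be the law of the signs $(X,X')$. Mehler's formula gives
$$
\mathcal L_t:=\frac{dP_t}{dP_0}=1+\sum_{i\ge1}t^i\,\mathbb E[H_i(U)\mid X]\ \mathbb E[H_i(U')\mid X'].\tag{B.9}
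$$
In $L^2(P_0)$, the product with $i=1$ has norm $\theta$, and each other product has norm at most one.

The logarithm of the density ratio of $(U,U')$ is at least $-|t|(U^2+U'^2)$. Jensen's inequality and Lemma B.6 therefore give $\mathcal L_{-r}\ge e^{-2rm}\ge e^{-1}$. Hence
$$
\mathrm{KL}(P_r\|P_{-r})\le\mathbb E_0\frac{(\mathcal L_r-\mathcal L_{-r})^2}{\mathcal L_{-r}}\le e\,(2r\theta+4r^3)^2\le Cc_2^2\lambda^2,\tag{B.10}
$$
where we used $\theta\le C/m$ and $m^3\lambda\le1$.

*The hypotheses.* Form $T$ groups of $d=\lfloor p/(4mT)\rfloor$ independent units. These use at most $p/2$ coordinates; let the other coordinates be independent. Since $mT\le1/\lambda\le\sqrt p$ and $p$ is large, $d\ge p^{1/3}$.

Under $\Sigma_1$, every unit has $t=-r$. Under $\Sigma_2$, one unit in each group is switched to $t=r$, chosen uniformly and independently across groups. Then $\Delta_0$ has $Tm^2\le s$ nonzero entries above the diagonal, each of modulus at least $c\psi$. Also $|\Delta_0|_1\le6Tm^2r\le6c_2\le M$ for small $c_2$. So all these pairs belong to the class in the theorem.

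By (B.10), the mutual information between the data and the chosen unit of any one group is at most $Cc_2^2\log p$. For small $c_2$, Fano's inequality shows that any rule misidentifies that unit with probability at least $1/2$. The number of misidentified groups thus has mean at least $T/2$, and so is at least $T/4$ with probability at least $1/3$.

The sign pattern of $\Delta_0$ determines the chosen units, which proves the first claim. For the other two, decode each group by the candidate nearest to the corresponding block of $\widehat D$ in the relevant norm. Distinct candidates are at least $3r/2$ apart entrywise and at least $3mr$ apart in Frobenius norm. So each of
$$
|\widehat D-\Delta_0|_\infty\ge3r/4,\qquad\|\widehat D-\Delta_0\|_F^2\ge(T/4)(3mr/2)^2
$$
has average probability at least $1/3$ over the hypotheses. These are the asserted bounds.

For continuous data, use the same construction with $m=1$. Replace (B.10) by the divergence $2r^2/(1-r^2)$ between the two bivariate normal laws. $\square$

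### Proof of Theorem 2.5(b)

Again assume $n_2=n$. Choose $a\in(0,1/5]$ with $(1+a)/\{2(1-a)\}\le1/2+\epsilon$. Use the model of Lemma B.7 with $m=\lceil\lambda^{-1/(1-a)}\rceil$, and put $r=c_2\gamma$. Then $r\ge c\lambda^{1/2+\epsilon}$.

A unit now consists of $Z$ and one further standard normal coordinate $U'$. This coordinate has correlation $t\in\{0,r\}$ with $U$, and $(U,U')$ is independent of the other generating variables. The covariance matrix of a unit is at least $(1-r)\sigma^2I$, and its variances are at most $4$. So its correlation matrix has smallest eigenvalue at least $\kappa_\epsilon=\sigma^2/8$.

Let $W=\gamma\sum_{b,i}Z_{bi}=U+\zeta+\sigma\gamma\sum_{b,i}\varepsilon_{bi}$. The deviations of the $Z_{bi}$ from their grand mean are independent of $(U,W,Z_0)$. Hence
$$
\mathbb E[U\mid Z]=\frac{2W-Z_0}{3+2\sigma^2}.
$$
Write this as $u^\top Z^*$, where $Z^*$ is $Z$ standardized. Then $|u_0|\ge1/4$ and $|u|_1\le C/\gamma$.

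When $t=r$, the law of $U'$ given $Z$ is $N(ru^\top Z^*,1-r^2\beta)$, where $\beta=\operatorname{Var}(u^\top Z^*)\le1$. Switching $t$ from $0$ to $r$ therefore changes the inverse correlation matrix by
$$
\frac1{1-r^2\beta}\begin{pmatrix}r^2uu^\top&-ru\\-ru^\top&r^2\beta\end{pmatrix}.
$$
This matrix has $\ell_1$ norm at most $Cc_2\le M$, and it has an entry of modulus at least $r/4$.

The expansion (B.9) applies with $X'$ the sign of $U'$. Its first product now has norm at most $\sqrt\theta$. By Lemma B.7,
$$
\mathrm{KL}(P_r\|P_0)\le(r\sqrt\theta+2r^2)^2\le Cc_2^2(B/m)^2\le Cc_2^2\lambda^2 .
$$

A unit has $mB+2\le C\lambda^{-3/2}\le Cp^{3/4}$ coordinates. So at least $cp^{1/4}$ independent units fit into $p/2$ coordinates; let the other coordinates be independent. Give all units $t=0$ under $\Sigma_1$, and switch one uniformly chosen unit to $t=r$ under $\Sigma_2$. For small $c_2$, Fano's inequality and nearest-candidate decoding give $|\widehat D-\Delta_0|_\infty\ge r/8$ with average probability at least $1/2$. $\square$

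### Proof of Theorem 3.1

On the latent scale, each continuous coordinate is thresholded at the median of $N$ standard normal variables. By Hoeffding's inequality, all these medians lie in $[-1,1]$ with high probability. Given batch 1, the other batches are then i.i.d. binary samples that satisfy (B1) with $\max(\Lambda,1)$ in place of $\Lambda$. The binary estimator does not use batch 1, so the proofs of the upper bounds apply unchanged.

Both lower-bound constructions use at most $p/2$ coordinates, which may be placed among the binary ones. The remaining coordinates are independent of these and have the same law under every hypothesis. $\square$
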